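\documentclass[10pt, a4paper]{scrartcl}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[authoryear, round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Probing in pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probing reduction estimates a posterior class probability by averaging
cost-sensitive classifiers. The calibration loss of the average is at most twice
the mean excess loss of the classifiers. We give a simpler proof of this theorem of
\cite{langford2005}, in the general form due to \cite{tasche2021}. The Brier score
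of the average is the probability that two randomly drawn classifiers are both
wrong. From this fact, the equation and the inequality in the theorem both follow
by a single inclusion of events, without any rearrangement argument. The inclusion
also yields the exact gap in the inequality, which does not depend on the class
labels.
\end{abstract}

\section{Introduction}
\label{se:intro}

A binary classifier trained with cost $t$ for a false positive and cost $1-t$ for a
false negative ought to predict the positive class when the posterior probability
of that class exceeds $t$. If such a classifier is available for each $t$ between
$0$ and $1$, the share of positive predictions is therefore a natural estimate of
the posterior probability. This is the `probing reduction' of \cite{langford2005}.

Classifiers which have been trained separately can contradict each other. An
instance may be declared negative although false positives are cheap, and positive
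although they are expensive. Nonetheless, the mean squared distance between
estimate and posterior probability never exceeds twice the mean excess loss of the
classifiers. This is the main result (Theorem~4.2) of \cite{tasche2021}, and the
subject of this paper.

The closest earlier arguments are the following:
\begin{itemize}
\item \cite{langford2005}, Theorem~2, obtained the original bound, for an estimate
defined by sorting the outputs of the classifiers.
\item \cite{tasche2021}, Appendix~A.1, made their proof rigorous by comparing the
sorted and unsorted outputs instance by instance.
\item \cite{langford2006}, Lemma~1, proved the analogous bound for quantile
regression. Their argument, which rests on the so-called bathtub principle, can be
transferred to probing. It is the simplest earlier route known to us.
\end{itemize}
The hard part of each of them is to show that putting the outputs in order does not
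increase the loss. We look at pairs of classifiers instead. The idea of writing a
second moment as the probability of a joint error is borrowed from the analysis of
majority votes \citep{lacasse2007, masegosa2020}. This paper adds the following:
\begin{itemize}
\item We observe that if each pair is ordered by cost, the theorem reduces to
an inclusion between two events (Proposition~\ref{pr:pairs} and
Theorem~\ref{th:main}).
\item We identify the gap in the bound as the probability that two of the
classifiers contradict each other (Proposition~\ref{pr:gap}).
\end{itemize}

Section~\ref{se:stage} fixes the notation. Section~\ref{se:probing} contains the
proof of the theorem and a comparison with the earlier arguments. Two consequences
are stated in Section~\ref{se:consequences} and proved in Appendix~\ref{se:proofs}.
Section~\ref{se:conclusions} sums up.

\section{Setting the stage}
\label{se:stage}

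\subsection{Notation and setting}

We adopt the population-level framework and the notation of \cite{tasche2021}.

\begin{assumption}\label{as:setting}
We are given a probability space $(\Omega,\mathcal{A},P)$, an event
$A\in\mathcal{A}$ and a $\sigma$-field $\mathcal{H}\subset\mathcal{A}$. By $\Psi$
we denote a version of $P[A\,|\,\mathcal{H}]$ with values in $[0,1]$.
\end{assumption}

\noindent\textbf{Interpretation}
\begin{itemize}
\item $A$ is the positive class, $\mathcal{H}$ is the information in the features,
and $\Psi$ is the posterior class probability.
\item An event $H\in\mathcal{H}$ stands for the classifier which predicts
`positive' on $H$ and `negative' on $H^c$. Its false negatives are $A\cap H^c$, and
its false positives are $A^c\cap H$.
\end{itemize}
\cite{tasche2021} also required $0<P[A]<1$ and $A\notin\mathcal{H}$. Neither
condition is needed here.

\subsection{Brier score and cost-weighted loss}

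\begin{definition}\label{de:losses}
Under Assumption~\ref{as:setting}, the \emph{Brier score} of a bounded random
variable $X$ is $BS(X)=E[(\mathbf{1}_A-X)^2]$. For $H\in\mathcal{H}$ and
$0\le t\le 1$, the \emph{cost-weighted mean loss} and the \emph{cost-weighted Bayes
loss} are
\begin{align*}
L(H,t) &\ =\ (1-t)\,P[A\cap H^c]+t\,P[A^c\cap H],\\
L^\ast_{\mathcal{H}}(t) &\ =\ \inf_{H\in\mathcal{H}}L(H,t)\ =\ L(\{\Psi>t\},t).
\end{align*}
\end{definition}

The two expressions for $L^\ast_{\mathcal{H}}(t)$ agree because $H=\{\Psi>t\}$
minimises the integrand in
$L(H,t)=E[(1-t)\,\Psi\,\mathbf{1}_{H^c}+t\,(1-\Psi)\,\mathbf{1}_H]$ at every point.

If $X$ is bounded and $\mathcal{H}$-measurable then
$E[(\mathbf{1}_A-\Psi)(\Psi-X)]=0$ by the definition of $\Psi$. Expanding the
square in $BS(X)$ thus gives the familiar expression for the \emph{calibration
loss} of $X$,
\begin{equation}\label{eq:orth}
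E[(X-\Psi)^2]\ =\ BS(X)-BS(\Psi).
\end{equation}

\section{Probing reduction}
\label{se:probing}

\subsection{Preliminaries}

\begin{definition}\label{de:family}
Under Assumption~\ref{as:setting}, events $H(t)\in\mathcal{H}$, $0<t<1$, form a
\emph{measurable family} if $(t,\omega)\mapsto\mathbf{1}_{H(t)}(\omega)$ is
$\mathcal{B}((0,1))\otimes\mathcal{H}$-measurable. The \emph{average} of the family
is the $\mathcal{H}$-measurable random variable
$$Z\ =\ \int_0^1\mathbf{1}_{H(t)}\,dt.$$
The family is \emph{decreasing} if $H(t)\subset H(s)$ whenever $s<t$.
\end{definition}

For example, let $X$ be $\mathcal{H}$-measurable with values in $[0,1]$. Then
$(t,\omega)\mapsto X(\omega)-t$ is product measurable, so the events $\{X>t\}$ form
a measurable family. It is decreasing and has average $X$.

All integrands below are bounded and jointly measurable, so that Fubini's theorem
applies. We write $\iint_{s<t}$ for the integral over the triangle $0<s<t<1$.

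\begin{proposition}\label{pr:pairs}
Every measurable family $(H(t))$ with average $Z$ satisfies
\begin{equation}\label{eq:pairs}
BS(Z)\ \le\ 2\int_0^1L(H(t),t)\,dt,
\end{equation}
with equality if the family is decreasing.
\end{proposition}

\begin{proof}
Let $M(t)=(A\cap H(t)^c)\cup(A^c\cap H(t))$ be the event that $H(t)$ is wrong. For
$s<t$, we have
\begin{equation}\label{eq:inclusion}
M(s)\cap M(t)\ \subset\ \bigl(A\cap H(s)^c\bigr)\cup\bigl(A^c\cap H(t)\bigr),
\end{equation}
by dropping $M(t)$ on $A$ and $M(s)$ on $A^c$. If $H(t)\subset H(s)$ the two sides
are equal, since then the false negatives of $H(s)$ and the false positives of
$H(t)$ are errors of both classifiers.

The integral $\int_0^1\mathbf{1}_{M(t)}\,dt$ equals $1-Z$ on $A$ and $Z$ on $A^c$.
Hence
\begin{align}
BS(Z)\ =\ E\Bigl[\Bigl(\int_0^1\mathbf{1}_{M(t)}\,dt\Bigr)^2\Bigr]
&\ =\ 2\iint_{s<t}P[M(s)\cap M(t)]\,ds\,dt\notag\\
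&\ \le\ 2\iint_{s<t}\bigl(P[A\cap H(s)^c]+P[A^c\cap H(t)]\bigr)\,ds\,dt
   \label{eq:chain}\\
&\ =\ 2\int_0^1(1-s)\,P[A\cap H(s)^c]\,ds+2\int_0^1t\,P[A^c\cap H(t)]\,dt.\notag
\end{align}
This is \eqref{eq:pairs}. For a decreasing family, equality holds in
\eqref{eq:inclusion} and therefore in \eqref{eq:chain}.
\end{proof}

\subsection{Main result}

The following statement is Theorem~4.2 of \cite{tasche2021}.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:setting}, let $(H(t))$ be a measurable family with average
$Z$. Then
\begin{equation}\label{eq:main}
\begin{split}
E[(Z-\Psi)^2]
&\ =\ 2\int_0^1\bigl(L(\{Z>t\},t)-L^\ast_{\mathcal{H}}(t)\bigr)\,dt\\
&\ \le\ 2\int_0^1\bigl(L(H(t),t)-L^\ast_{\mathcal{H}}(t)\bigr)\,dt.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{pr:pairs}, applied to $(H(t))$ and to the decreasing families
$(\{Z>t\})$ and $(\{\Psi>t\})$, gives
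$$2\int_0^1L(\{Z>t\},t)\,dt\ =\ BS(Z)\ \le\ 2\int_0^1L(H(t),t)\,dt
\qquad\text{and}\qquad 2\int_0^1L^\ast_{\mathcal{H}}(t)\,dt\ =\ BS(\Psi).$$
Subtract the second relation from the first and use \eqref{eq:orth}.
\end{proof}

\begin{remark}\label{rm:comments}
Some comments on the proof and on its relation to earlier work:
\begin{enumerate}
\item In words, draw two costs independently and uniformly. The Brier score of $Z$
is the probability that both of the corresponding classifiers are wrong. Charge a
joint false negative to the classifier with the smaller $t$, and a joint false
positive to the one with the larger $t$. A given $t$ is the smaller draw with
probability $1-t$ and the larger with probability $t$. These are exactly the
weights in $L(H,t)$.

\item The proof of \cite{tasche2021} has two separate parts. The equation in
\eqref{eq:main} is derived from the decomposition of the Brier score and a formula
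for the area under a Brier curve (his Propositions~2.4 and~4.1). For the
inequality, the excess loss is written as the integral of $|\Psi-t|$ over a
symmetric difference. For fixed $\omega$, the two sets of costs on which sorting
changes the output are then shown to have equal measure, and four integrals are
estimated in each of the cases $\Psi(\omega)<Z(\omega)$ and
$\Psi(\omega)\ge Z(\omega)$. Of these ingredients we have kept only the
decomposition, in the form \eqref{eq:orth}.

\item Transferred to probing, the argument of \cite{langford2006} is much shorter
than that of item~2. It takes three steps:
\begin{itemize}
\item[(a)] Bring the loss into the affine form
$L(H,t)=(1-t)\,P[A]+E[(t-\Psi)\,\mathbf{1}_H]$.
\item[(b)] For fixed $\omega$, show that $f=\mathbf{1}_{(0,Z)}$ minimises
$\int_0^1(t-\Psi)\,f(t)\,dt$ subject to $0\le f\le1$ and $\int_0^1f(t)\,dt=Z$. This
is a case of the bathtub principle (\citealp{lieb2001}, Theorem~1.14).
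\item[(c)] Evaluate the resulting integrals for the families $(\{Z>t\})$ and
$(\{\Psi>t\})$, and recognise the calibration loss in their difference.
\end{itemize}
The step which \cite{langford2006} singled out as non-trivial is (b). In the proof
above there is no such extremal problem. The loss is used in the form in which it
is defined, the only estimate is the monotonicity of $P$, and the threshold
families need no calculation of their own. Nor is (b) used implicitly. It is a
by-product: for $A=\emptyset$ and a one-point space $\Omega$,
Proposition~\ref{pr:pairs} states that
$(\int_0^1f(t)\,dt)^2\le2\int_0^1t\,f(t)\,dt$ for indicator functions $f$, which is
(b) for such $f$.

\item The identity $E[(\int_0^1\mathbf{1}_{M(t)}\,dt)^2]=
\int_0^1\int_0^1P[M(s)\cap M(t)]\,ds\,dt$ is Eq.~(7) of \cite{lacasse2007} and
Lemma~2 of \cite{masegosa2020}, who spoke of `joint error' and `tandem loss'
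respectively. We are not aware of an earlier application to probing, or of its
combination with \eqref{eq:inclusion}.

\item The equality case of Proposition~\ref{pr:pairs} recovers the known formula
for the area under a Brier curve \citep{hernandez2011}. That formula is an
instance of the representation of proper scoring rules as mixtures of
cost-weighted losses (\citealp{schervish1989}; see also \citealp{reid2011}).
\hfill\qed
\end{enumerate}
\end{remark}

\section{Consequences}
\label{se:consequences}

\subsection{The gap in the bound}

For $s<t$, the event $H(t)\setminus H(s)$ is the contradiction between two
classifiers described in Section~\ref{se:intro}. It is also all that is given away
in \eqref{eq:inclusion}.

\begin{proposition}\label{pr:gap}
In the setting of Theorem~\ref{th:main}, let
$C=2\iint_{s<t}P[H(t)\setminus H(s)]\,ds\,dt$. Then
\begin{subequations}
\begin{align}
BS(Z)+C &\ =\ 2\int_0^1L(H(t),t)\,dt,\label{eq:gap1}\\
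E[(Z-\Psi)^2]+C &\ =\ 2\int_0^1\bigl(L(H(t),t)-L^\ast_{\mathcal{H}}(t)\bigr)\,dt.
\label{eq:gap2}
\end{align}
\end{subequations}
In particular, the bound in \eqref{eq:main} is attained if and only if
$P[H(t)\setminus H(s)]=0$ for Lebesgue-almost all pairs $s<t$.
\end{proposition}

The proof is given in Appendix~\ref{se:gap}. Neither $A$ nor $\Psi$ occurs in $C$.
The gain from replacing the classifiers $H(t)$ by $\{Z>t\}$, averaged over $t$, can
therefore be estimated from unlabelled instances.

\begin{example}
\cite{tasche2021}, Example~4.4, combined two $\mathcal{H}$-measurable estimators
$Z_1$ and $Z_2$ with values in $[0,1]$ by switching from one to the other at a cost
$z\in(0,1)$. This means taking $H(t)=\{Z_1>t\}$ for $t\le z$ and $H(t)=\{Z_2>t\}$
for $t>z$, with average $Z=\min(z,Z_1)+(Z_2-z)^+$.

For $s<t$, the event $H(t)\setminus H(s)$ occurs exactly when
$Z_1\le s\le z<t<Z_2$. Hence $C=2\,E[(z-Z_1)^+\,(Z_2-z)^+]$. Suppose that
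$L(H(t),t)\le L(\{Z_i>t\},t)$ for all $t$ and $i=1,2$. Then \eqref{eq:gap1} and the
equality case of Proposition~\ref{pr:pairs} imply
$$BS(Z)\ \le\ \min\bigl(BS(Z_1),BS(Z_2)\bigr)-2\,E\bigl[(z-Z_1)^+\,(Z_2-z)^+\bigr].$$
This improves the bound in the original example by the last term. \hfill\qed
\end{example}

\subsection{Sufficiency}

\cite{tasche2021} used Theorem~\ref{th:main} to characterise sufficiency (his
Theorem~3.4, which goes back to Section~32.3 of \citealp{devroye1996}). We include
his deduction, in Appendix~\ref{se:suff}, so that this result too is covered by the
present argument.

\begin{corollary}\label{co:suff}
Under Assumption~\ref{as:setting}, let $\mathcal{G}\subset\mathcal{H}$ be a
$\sigma$-field. Then $P[A\,|\,\mathcal{G}]=P[A\,|\,\mathcal{H}]$ almost surely if
and only if $L^\ast_{\mathcal{G}}(t)=L^\ast_{\mathcal{H}}(t)$ for all $t\in(0,1)$.
\end{corollary}

\section{Conclusions}
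\label{se:conclusions}

We have derived the theorem behind probing reduction, in its general
measure-theoretic form, from Fubini's theorem, the definition of conditional
probability and one inclusion of events. The argument explains the cost weights
$1-t$ and $t$ as the chances of being the smaller and the larger of two uniform
draws. It also shows that the bound is exact up to the probability that two
classifiers contradict each other.

\appendix

\section{Proofs}
\label{se:proofs}

\subsection{Proof of Proposition~\ref{pr:gap}}
\label{se:gap}

The left-hand side of \eqref{eq:inclusion} is
$\bigl(A\cap H(s)^c\cap H(t)^c\bigr)\cup\bigl(A^c\cap H(s)\cap H(t)\bigr)$.
Removing it from the right-hand side leaves
$$\bigl(A\cap H(s)^c\cap H(t)\bigr)\cup\bigl(A^c\cap H(s)^c\cap H(t)\bigr)
\ =\ H(t)\setminus H(s).$$
Thus the two sides of the inequality in \eqref{eq:chain} differ by $C$, which
proves \eqref{eq:gap1}. Subtracting $BS(\Psi)=2\int_0^1L^\ast_{\mathcal{H}}(t)\,dt$
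and using \eqref{eq:orth} gives \eqref{eq:gap2}. Finally, $C=0$ if and only if its
non-negative integrand vanishes almost everywhere. \hfill$\Box$

\subsection{Proof of Corollary~\ref{co:suff}}
\label{se:suff}

Let $\Psi_{\mathcal{G}}$ be a version of $P[A\,|\,\mathcal{G}]$ with values in
$[0,1]$. If $\Psi_{\mathcal{G}}=\Psi$ almost surely, the Bayes losses agree by
Definition~\ref{de:losses}. For the converse, note that $\Psi_{\mathcal{G}}$ is
$\mathcal{H}$-measurable. Theorem~\ref{th:main} for the family
$(\{\Psi_{\mathcal{G}}>t\})$ therefore gives
$$E[(\Psi_{\mathcal{G}}-\Psi)^2]\ =\
2\int_0^1\bigl(L^\ast_{\mathcal{G}}(t)-L^\ast_{\mathcal{H}}(t)\bigr)\,dt.$$
If the Bayes losses agree, the right-hand side is zero, and
$\Psi_{\mathcal{G}}=\Psi$ almost surely. \hfill$\Box$

\end{document}
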